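# Between popularity and Pareto-optimality: a complexity dichotomy for matchings with bounded instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the vertices of a graph rank their neighbors strictly. A matching is $\rho$-popular if no other matching defeats it by a ratio of more than $\rho:1$ in a vote among the vertices. Schlotter and Cseh studied maximum-utility matchings with at most $k$ blocking edges in bipartite graphs. They showed that the problem is NP-hard for popular matchings ($\rho=1$) already when $k=1$, and polynomial-time solvable for Pareto-optimal matchings for every fixed $k$.

We settle all cases in between, together with their approximation versions. Fix $k\ge1$ and rationals $1\le\rho\le\sigma$. Among matchings with at most $k$ blocking edges, we seek a $\sigma$-popular one whose utility is at least that of every $\rho$-popular one. For an explicit function $f_k$, this takes polynomial time if $\sigma\ge f_k(\rho)$ and is NP-hard otherwise. Two thresholds follow, assuming P ≠ NP. The best factor achievable against the optimal popular matching is exactly $5/3$. Exact optimization is polynomial for every fixed $k$ if and only if $\rho\ge3$. The same dichotomy holds in non-bipartite graphs without utilities.

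## 1 Introduction

In a matching market, agents are the vertices of a graph, and each of them ranks its neighbors. An edge *blocks* a matching if both of its endpoints would rather use it than keep their current assignment. A matching without blocking edges is *stable*, and every bipartite instance has one [8].

Stability can be expensive in terms of size or utility, and there are two standard ways of relaxing it. One is to tolerate a few blocking edges. The other is to ask only for *popularity* [9], meaning that no other matching wins a majority of the votes cast by the agents.

Schlotter and Cseh [24] combined the two. In their model each edge has a utility, earned if the edge is used, and a cost, paid if it blocks. They asked how much instability one can allow and still maximize utility efficiently. For popular matchings their answer is negative, since a single blocking edge makes the problem NP-hard. If popularity is weakened all the way to Pareto-optimality, then every constant budget can be handled in polynomial time, for bipartite graphs and positive costs.

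These two notions are the ends of a scale. A popular matching survives a vote under simple majority, while a Pareto-optimal one is only guaranteed to survive if a change needs unanimity. In between, a *$\rho$-popular* matching survives if a change needs more than a $\rho/(\rho+1)$ share of the votes cast. Which supermajority makes the problem tractable? If a good popular matching with few blocking edges exists, how close to popularity can we get without losing utility or stability?

We answer both questions exactly. A three-quarters supermajority makes the problem tractable for every fixed budget, and no smaller one does. The utility and the budget of a popular solution can be met by a matching against which no rival collects more than five eighths of the votes, and no smaller share can be guaranteed efficiently unless P = NP.

### 1.1 Related work

**Popular matchings with bounded instability.** The hardness result of [24] holds even in bipartite graphs of maximum degree 3. In non-bipartite graphs it holds without utilities, by a construction from [3]. The algorithms known for popular matchings in this model need preferences that admit a master list [24] or are close to admitting one [23].

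**Approximate popularity.** The least $\rho$ for which a matching is $\rho$-popular is its *unpopularity factor* [20]. With no bound on instability, optimizing over popular, 2-popular or Pareto-optimal matchings is NP-hard in bipartite graphs [5, 4, 18].

Faenza and Kavitha [4] introduced the kind of guarantee we study. For bipartite graphs, they compute in polynomial time a 2-popular matching that is at least as good as the best popular one, and they ask for smaller factors. Their guarantee does not bound the number of blocking edges. Our factor $5/3$ is below 2, but it is measured against popular matchings within a fixed budget, so neither result implies the other.

In non-bipartite graphs, it is NP-complete to decide whether a popular matching exists [5, 13], and an $O(\log|V|)$-popular matching can always be found [16].

**Almost stable matchings.** Guessing the blocking edges and solving a stable matching problem on the remaining graph goes back to [1, 2]; see [12] for parameterized lower bounds. The algorithm for Pareto-optimal matchings in [24] also guesses how the endpoints of the blocking edges are matched among themselves, and calls this a *hint*. Our algorithm builds on that idea.

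### 1.2 Our results and structure of the paper

Throughout, preferences are strict, costs are positive integers, and $k\ge1$ is the budget. Our algorithms apply to bipartite graphs with arbitrary utilities and to general graphs without utilities.

**Section 2.** We state the dichotomy (Theorem 3). For fixed $k$, one can compete with $\rho$-popular solutions using $\sigma$-popular ones in polynomial time if $\sigma\ge f_k(\rho)$, and doing so is NP-hard otherwise. Here $f_1(\rho)=\max\{\rho,5/3\}$, and for $k\ge2$,

$$
f_k(\rho)=\begin{cases}
5/3 & \text{if } 1\le\rho<3/2,\\
9/5 & \text{if } 3/2\le\rho<5/3,\\
2 & \text{if } 5/3\le\rho<2,\\
3-\frac{2}{j+1} & \text{if } 3-\frac2j\le\rho<3-\frac2{j+1}\text{ for some } j\in\{2,\dots,k\},\\
\rho & \text{if } \rho\ge3-\frac2{k+1}.
\end{cases}\tag{1}
$$

**Section 3.** We prove the lower bounds, which hold for unit costs (Theorems 5 and 6).

**Section 4.** We give a single algorithm that attains $f_k(\rho)$ for all $\rho$ and $k$ (Theorem 9). It rests on two facts. Short alternating connections between blocking edges can be controlled by forcing and forbidding single edges. Longer connections bring in so many opposing votes that they cause only limited damage.

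**Section 5.** We show two ways around the lower bounds. For fixed $k$ and bounded degree, exact optimization is polynomial for every fixed $\rho>1$ (Theorem 10). In bipartite graphs, a lottery over $5/3$-popular matchings can be made exactly popular in expectation (Theorem 11).

One elementary calculation, marked by (⋆), is deferred to the appendix.

## 2 Preliminaries

### 2.1 Model and notation

**Preference systems.** A *strict preference system* $(G,\prec)$ consists of a simple graph $G=(V,E)$ and, for each vertex, a strict linear order of its neighbors. Being unmatched is worse than having any partner. We write $M(v)$ for the partner of $v$ in a matching $M$, and $V(F)$ for the set of endpoints of an edge set $F$.

A vertex $u$ *covets* an edge $(u,v)\notin M$ if $u$ is unmatched or prefers $v$ to $M(u)$. An edge outside $M$ is *blocking*, *neutral* or *negative* if it is coveted by two, one or none of its endpoints, respectively. The set of blocking edges is $\mathrm{bp}(M)$.

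**Popularity.** Let $\phi(N,M)$ be the number of vertices that prefer the matching $N$ to $M$. For $\rho\ge1$, we call $M$ *$\rho$-popular* if $\phi(N,M)\le\rho\,\phi(M,N)$ for every matching $N$. Thus popular means 1-popular, and Pareto-optimal is equivalent to $|V|$-popular.

**Exchanges.** An *exchange* for $M$ is an $M$-alternating path or cycle $Q$ that has no negative edge and contains the $M$-edge of each of its matched vertices. An endpoint of a path is *open* if it is unmatched and *closed* otherwise. Let $j(Q)$, $z(Q)$ and $\mathrm{cl}(Q)$ count the blocking edges, neutral edges and closed endpoints of $Q$. We call $Q$ *$\rho$-safe* if

$$2j(Q)\le(\rho-1)\,z(Q)+\rho\,\mathrm{cl}(Q).\tag{2}$$

An exchange is *trimmed* if it contains a blocking edge and no neutral edge lies between a closed endpoint and the nearest blocking edge.

If $G=(A,B;E)$ is bipartite, the digraph $D_M$ is obtained by deleting the negative edges, directing $M$ from $A$ to $B$, and directing all other edges from $B$ to $A$. Every exchange is a directed path or cycle in $D_M$.

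**Known tools.** We use four facts about strict preference systems.

- **(F1)** All stable matchings leave the same vertices unmatched, whether or not $G$ is bipartite [14].
- **(F2)** If $G$ is bipartite, a maximum-weight stable matching can be found in polynomial time [17].
- **(F3)** Given $Z\subseteq E$, one can find a stable matching of $G$ disjoint from $Z$, or decide that there is none, in polynomial time [7].
- **(F4)** The unpopularity factor of a given matching can be computed in polynomial time [22].

### 2.2 Problem definitions and initial results

Let $1\le\rho\le\sigma$ be rational.

> **$(\rho,\sigma)$-Popularity with Instability Costs**, or $(\rho,\sigma)$-PIC:
>
> *Input:* A strict preference system $(G,\prec)$, utilities $\omega:E\to\mathbb N$, costs $c:E\to\{1,2,\dots\}$, a target $t\in\mathbb N$ and a budget $k\ge1$.
>
> *Task:* Find a feasible $\sigma$-popular matching, or correctly report that no feasible $\rho$-popular matching exists.

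Here $M$ is *feasible* if $\omega(M)\ge t$ and $c(\mathrm{bp}(M))\le k$. The case $\rho=\sigma$ is the exact problem, and $\rho=\sigma=1$ is the problem of [24] with positive costs. By NP-hardness we mean that it is NP-hard to distinguish instances with a feasible $\rho$-popular matching from instances with no feasible $\sigma$-popular matching.

In non-bipartite graphs we only consider $t=0$, because there it is NP-hard to maximize utility even over stable matchings [6].

The following lemma adapts the characterization of popular matchings in [15].

**Lemma 1.** *If $M$ is $\rho$-popular, then all its exchanges are $\rho$-safe. If all trimmed exchanges for $M$ are $\rho$-safe, then $M$ is $\rho$-popular.*

*Proof.* For an exchange $Q$, the set $M\triangle Q$ is a matching. Exactly $2j(Q)+z(Q)$ vertices prefer it to $M$, and $z(Q)+\mathrm{cl}(Q)$ vertices prefer $M$. This gives the first statement.

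Now assume that all trimmed exchanges are $\rho$-safe. An exchange without blocking edges is trivially $\rho$-safe. Any other exchange can be trimmed by shortening it at its closed endpoints, which keeps $j$ and $\mathrm{cl}$ and does not increase $z$. Hence all exchanges are $\rho$-safe.

Given a matching $N$, delete from it all edges that are negative for $M$. No vote changes. The components of $M\triangle N$ are now exchanges, and summing (2) over them gives $\phi(N,M)\le\rho\,\phi(M,N)$. ∎

For given $k$ and $\rho$, a pair of integers $(j,z)$ with $1\le j\le k$ and $z\ge0$ is *admissible* if $2j\le(\rho-1)z+2\rho$. Its *value* is $1+\frac{2j}{z+3}$. We define

$$f_k(\rho)=\max\Big(\{\rho\}\cup\Big\{1+\tfrac{2j}{z+3} : (j,z)\text{ is admissible}\Big\}\Big).\tag{3}$$

An admissible pair describes a $\rho$-safe path with two closed endpoints. Its value is the ratio of votes on the cycle obtained by closing this path with three more neutral edges. We call the following pairs *basic*.

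| pair $(j,z)$ | admissible iff $j\le k$ and | value |
|---|---|---|
| $(1,0)$ | $\rho\ge1$ | $5/3$ |
| $(2,2)$ | $\rho\ge3/2$ | $9/5$ |
| $(2,1)$ | $\rho\ge5/3$ | $2$ |
| $(j,j-2)$ with $j\ge2$ | $\rho\ge3-2/j$ | $3-2/(j+1)$ |

**Lemma 2 (⋆).** *If $f_k(\rho)>\rho$, then $f_k(\rho)$ is the value of an admissible basic pair. Consequently $f_1(\rho)=\max\{\rho,5/3\}$, and (1) holds for $k\ge2$.*

Our main result is the combination of Theorems 5, 6 and 9.

**Theorem 3.** *Fix a budget $k\ge1$ and rationals $1\le\rho\le\sigma$. Consider $(\rho,\sigma)$-PIC either on bipartite graphs, or on general graphs with $t=0$. In both settings:*

- *if $\sigma\ge f_k(\rho)$, the problem is solvable in polynomial time;*
- *if $\sigma<f_k(\rho)$, the problem is NP-hard, even for $c\equiv1$.*

**Corollary 4.** *Assume P ≠ NP. The following hold in both settings of Theorem 3.*

- *For each fixed $k\ge1$, $(1,\sigma)$-PIC is polynomial if and only if $\sigma\ge5/3$.*
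- *For $k=1$, $(\rho,\rho)$-PIC is polynomial if and only if $\rho\ge5/3$. For fixed $k\ge2$, it is polynomial if and only if $\rho\ge3-\frac2{k+1}$. Hence it is polynomial for every fixed $k$ if and only if $\rho\ge3$.*

## 3 Hardness results

As in [3, 24], we force some edges to block, and the choice of a stable matching elsewhere decides whether they lie on an alternating cycle. A tight bound needs more. For a satisfiable formula there must be no such cycle at all. For an unsatisfiable one, the cycle must always close after at most three neutral edges.

**Theorem 5.** *Fix $k\ge1$ and $1\le\rho\le\sigma<f_k(\rho)$. Then $(\rho,\sigma)$-PIC with budget $k$ is NP-hard, even if*

- *the graph is bipartite,*
- *$c\equiv1$, and*
- *$O(k)$ edges have utility 1 and all others have utility 0.*

*For $k=1$, a single edge of utility 1 and the target $t=1$ suffice.*

*Proof.* Call a clause *mixed* if it has three distinct variables and contains both a positive and a negative literal. Satisfiability is NP-hard for formulas consisting of unit clauses and mixed clauses. Indeed, start from 3-SAT with three distinct variables per clause. Replace each clause $(x\vee y\vee y')$ by $(x\vee y\vee\bar w)\wedge(w\vee y'\vee\bar u)\wedge(u)$ with new variables $w,u$, and treat all-negative clauses symmetrically.

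Let $\psi$ be such a formula. Write each mixed clause as $C=(\ell_0\vee\ell_1\vee\ell_2)$, where $\ell_i$ is a literal of the variable $x_i$, with $\ell_0=\bar x_0$ and $\ell_2=x_2$. The *type* of $C$ is $+$ or $-$ according to the sign of $\ell_1$.

By Lemma 2, there is an admissible basic pair $(j,z)$ with

$$\sigma<1+\frac{2j}{z+3}.\tag{4}$$

**Construction: the spine.** To the pairs $(1,0)$, $(2,2)$, $(2,1)$ and $(j,j-2)$ we assign the words $\mathtt B$, $\mathtt{BNNB}$, $\mathtt{BNB}$ and $\mathtt B(\mathtt{BN})^{j-2}\mathtt B$, respectively. The *spine* of $(j,z)$ is a path $y_1,\dots,y_{2m}$ with $m=j+z+1$. Vertices of odd index belong to $A$, and the others to $B$. The edges $(y_{2i-1},y_{2i})$ are its *frame edges*.

For $1\le i<m$, the edge $(y_{2i},y_{2i+1})$ carries the $i$-th letter of the word. The vertex $y_{2i+1}$ always prefers this edge to its frame edge, and $y_{2i}$ does so exactly if the letter is $\mathtt B$. The ends $y_1$ and $y_{2m}$ rank their frame edges first. So in a matching that contains all frame edges, the $\mathtt B$-edges block and the $\mathtt N$-edges are neutral.

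We take one spine of $(j,z)$, the *main spine*, and call its ends $a^\star=y_1$ and $b^\star=y_{2m}$. We add $k-j$ spines of $(1,0)$ as separate components. Frame edges have utility 1, all other edges have utility 0, and $t$ is the number of frame edges.

**Construction: the gadgets.** A *gadget of order $q$* is a complete bipartite graph on vertices $a_i\in A$ and $b_i\in B$ for $i\in\mathbb Z_q$. The edge $(a_i,b_{i+s})$ has *shift* $s\in\{0,\dots,q-1\}$. Vertices of $A$ prefer smaller shifts, and vertices of $B$ prefer larger ones. A matching puts the gadget in *state $s$* if it contains all its edges of shift $s$.

Each variable gets a gadget of order 2, where state 1 stands for true. Each mixed clause gets a gadget of order 3, where state $s$ will mean that $\ell_s$ is true. For a variable or clause $g$, we denote the vertices $a_0,b_0$ of its gadget by $a^g,b^g$.

For an edge leaving a gadget at a vertex $v$, its *position* at $v$ is the number of gadget edges that $v$ ranks above it. Edges with equal positions are ordered arbitrarily. In state $s$, a vertex of $A$ covets an edge of position $p$ exactly if $p\le s$, and a vertex of $B$ does so exactly if $p\le q-1-s$. For each mixed clause $C$ we add the following edges.

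| edge | end in $B$ (position) | covets it if | end in $A$ (position) | covets it if |
|---|---|---|---|---|
| (E1) | $b^C$ (2) | $C$ has state 0 | $a^{x_0}$ (1) | $x_0$ is true |
| (E2) | $b^{x_2}$ (1) | $x_2$ is false | $a^C$ (2) | $C$ has state 2 |
| (E3), type $+$ only | $b^C$ (1) | $C$ has state $\le1$ | $a^{x_1}$ (2) | never |
| (E4), type $-$ only | $b^{x_1}$ (2) | never | $a^C$ (1) | $C$ has state $\ge1$ |

Finally, we attach the main spine.

- **(E5)** Join $b^\star$ to every $A$-vertex in the gadgets of variables and of clauses of type $+$. These edges have position 1, except that they have position 0 in the gadget of $x$ if $(x)$ is a unit clause.
- **(E6)** Join $a^\star$ to every $B$-vertex in the gadgets of variables and of clauses of type $-$. These edges have position 1, except that they have position 0 in the gadget of $x$ if $(\bar x)$ is a unit clause.

Let $G_\psi$ be the subgraph induced by all gadget vertices.

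*Claim. Every stable matching $M$ of $G_\psi$ puts every gadget in some state.*

Let $r(v)$ be the number of gadget edges that $v$ covets. Call $v$ *loose* if it is not matched inside its gadget. Consider a gadget of order $q$ containing $h$ edges of $M$. Each of its other $q^2-h$ edges is coveted by at most one endpoint. The two ends of each of the $h$ matching edges together covet $q-1$ gadget edges. So the sum of $r(v)$ over its $2(q-h)$ loose vertices is at most
$$q^2-h-h(q-1)=q(q-h).$$

If there are loose vertices in $G_\psi$, the average of $r(v)/q$ over them is therefore at most $1/2$, where $q$ is the order of the gadget of $v$. However, this ratio is 1 for an unmatched vertex. For a matching edge of the form (E1)–(E4), the ratios of its two ends add up to $7/6$ or $4/3$. Hence there are no loose vertices.

This settles gadgets of order 2. In a gadget of order 3, the shifts of a perfect matching sum to 0 modulo 3, so they are all equal or all distinct. If they are distinct, then the $A$-end of the edge of shift 2 and the $B$-end of the edge of shift 0 form a blocking edge. The claim follows.

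**Correctness: satisfiable formulas.** Fix a satisfying assignment. Let $M$ contain all frame edges, put each variable gadget in the state given by the assignment, and put each clause gadget in a state $s$ for which $\ell_s$ is true.

No edge inside a gadget blocks $M$. Each edge (E3)–(E6) has an endpoint that does not covet it. An edge (E1) or (E2) could only block if the selected literal were false. Thus $M$ is a feasible perfect matching, blocked exactly by the $k$ $\mathtt B$-edges.

Let $R$ consist of $b^\star$ and the gadgets of

- true variables,
- clauses of type $+$ in state 1 or 2, and
- clauses of type $-$ in state 2.

We check that no arc of $D_M$ leaves $R$. For this, we must show that every edge with its $B$-end in $R$ and its $A$-end outside $R$ is negative.

- For (E1), $C$ has state at least 1 and $x_0$ is false.
- For (E2), $x_2$ is true and $C$ has state at most 1.
- For (E3), $x_1$ is false, so $C$ does not have state 1. As $C$ lies in $R$, it has state 2.
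- For (E4), $x_1$ is true, so $C$ does not have state 1. As $C$ lies outside $R$, it has state 0.
- For (E5), the gadget has state 0. The edge has position 1, because the unit clauses are satisfied.
- For (E6), the gadget has its highest state, and the edge has position 1 for the same reason.

In each case neither end covets the edge. Hence $D_M$ has no path from $b^\star$ to $a^\star$.

In $D_M$, the main spine can be entered only at $a^\star$ and left only at $b^\star$. Since $M$ is perfect, every trimmed exchange is therefore a subpath of a spine with two closed endpoints. Suppose it has $j'$ blocking and $z'$ neutral edges. It is $\rho$-safe exactly if $(j',z')$ is admissible.

This is clear for $j'=1$ and for $j'=j$. If $1<j'<j$, then $z=j-2$ and $z'\ge j'-2$. Since $\rho\ge3-2/j\ge3-2/j'$, the pair $(j',j'-2)$ is admissible, and hence so is $(j',z')$. By Lemma 1, $M$ is $\rho$-popular.

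**Correctness: unsatisfiable formulas.** Let $M$ be any feasible matching. It contains all frame edges, so the $\mathtt B$-edges use up the budget. Thus $M$ is stable on $G_\psi$, and by the claim it defines a truth assignment. Some clause is violated. We find a path from $b^\star$ to $a^\star$ in $D_M$ with at most three neutral edges.

- If a unit clause on $x$ is violated, take $b^\star,\,a^x,\,M(a^x),\,a^\star$.
- If a mixed clause $C$ is violated, then it has state 1, since otherwise (E1) or (E2) would block. For type $+$, take $b^\star,\,M(b^C),\,b^C,\,a^{x_1},\,M(a^{x_1}),\,a^\star$. For type $-$, take $b^\star,\,M(b^{x_1}),\,b^{x_1},\,a^C,\,M(a^C),\,a^\star$.

By the chosen positions, each non-matching edge on these paths is coveted by one endpoint. Together with the main spine, the path forms a cyclic exchange with $j$ blocking edges and at most $z+3$ neutral edges. By (4) it is not $\sigma$-safe, so $M$ is not $\sigma$-popular.

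**The case $k=1$.** Here the spine is $y_1,y_2,y_3,y_4$, and we may give utility 1 to $(y_1,y_2)$ alone. If this edge is used, then $(y_2,y_3)$ blocks. The edge $(y_3,y_4)$ must then be used too, as otherwise it would be a second blocking edge. ∎

In particular, for $k=1$ and $\sigma<5/3$, no positive fraction of the optimal utility can be guaranteed in polynomial time unless P = NP.

In general graphs, odd cycles can take over the role of the utilities. The pendant triangles used below are a standard device; see, for example, [10].

**Theorem 6.** *Fix $k\ge1$ and $1\le\rho\le\sigma<f_k(\rho)$. Then $(\rho,\sigma)$-PIC with budget $k$ is NP-hard on general graphs, even if $c\equiv1$ and $t=0$.*

*Proof.* We extend the graph from the proof of Theorem 5.

**Construction.** Consider a $\mathtt B$-edge $(y_{2i},y_{2i+1})$ of any spine. Let $(u,v,w)=(y_3,y_2,y_1)$ if $i=1$, and let $(u,v,w)=(y_{2i},y_{2i+1},y_{2i+2})$ otherwise. In our words, only the first letter can be a $\mathtt B$ that is directly followed by another $\mathtt B$. Hence $w$ ranks $v$ first, and these $k$ triples are disjoint.

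Add the *chord* $(u,w)$, ranked first by $u$ and second by $w$. The lists of this *main triangle* now begin with
$$u: w,v;\qquad v: u,w;\qquad w: v,u.$$
For each $x\in\{v,w\}$, add a *pendant triangle* with two new vertices, whose lists are $p_x: q_x,x$ and $q_x: x,p_x$. The vertex $x$ ranks $p_x$ third and $q_x$ fourth.

**Correctness: satisfiable formulas.** Extend the matching from the previous proof by all edges $(p_x,q_x)$. Chords and the edges $(x,q_x)$ are neutral, and the edges $(x,p_x)$ are negative. So the matching is perfect and feasible.

An exchange that passes from $x$ to $q_x$ must end at $p_x$. An exchange that passes along a chord from $u$ to $w$ continues to $v$. It cannot use $(v,u)$, since the chord is already its non-matching edge at $u$. So it ends at $v$ or at $p_v$. In both situations a neutral edge lies between a closed endpoint and any blocking edge. Hence trimmed exchanges use no new edge, and the matching is still $\rho$-popular.

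**Correctness: unsatisfiable formulas.** Let $M$ have at most $k$ blocking edges. If a main triangle contains no edge of $M$, then all three of its edges block. If it contains one, then the remaining vertex blocks together with the vertex that ranks it first. Hence each main triangle contains an edge of $M$, and no edge outside the main triangles blocks.

If the remaining vertex of a main triangle were $v$ or $w$, the same argument would give a blocking edge in its pendant triangle. So all edges $(v,w)$ belong to $M$. These include the first frame edge of each spine.

Suppose that $(y_{2i-1},y_{2i})$ is the first frame edge of some spine that is missing from $M$. Then $y_{2i-1}$ is unmatched. The vertex $y_{2i}$ either ranks $y_{2i-1}$ first, or is a vertex $u$ whose two better neighbors are matched to each other. So this frame edge blocks, a contradiction.

Thus $M$ contains all frame edges. The previous proof now gives an exchange that is not $\sigma$-safe. ∎

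## 4 An algorithm for arbitrary strict preferences

The blocking edges of a trimmed exchange split it into subpaths. A subpath between two consecutive blocking edges is a *link*; in a cycle with one blocking edge, the rest of the cycle is a link. A subpath containing an open endpoint is a *tail*. The *length* of a link or tail is its number of neutral edges. A trimmed exchange is *short* if its links have length at most 2 and its tails have length at most 1.

To *cut* a link or tail of positive length, we delete all of it except the matching edges adjacent to the blocking edges of the exchange. Cutting a link creates two closed endpoints. Cutting a tail replaces an open endpoint by a closed one. The resulting pieces are trimmed exchanges.

We first bound the damage that long links and tails can do.

**Lemma 7.** *Let $M$ have at most $k$ blocking edges. If all short exchanges for $M$ are $\rho$-safe, then $M$ is $f_k(\rho)$-popular.*

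*Proof.* Put $\sigma=f_k(\rho)$, $\lambda=\sigma-1$ and $\tau=\min\{\sigma,2\lambda\}$. For an exchange $Q$, let $d(Q)=2j(Q)-\lambda z(Q)$. Then $Q$ is $\sigma$-safe exactly if $d(Q)\le\sigma\,\mathrm{cl}(Q)$. Since $\sigma\ge\rho$, all short exchanges are $\sigma$-safe. By (3), every admissible pair satisfies $2j-\lambda z\le3\lambda$. We derive three bounds for short exchanges.

**(a)** *If $\mathrm{cl}(Q)=2$, then $d(Q)\le3\lambda$ and $d(Q)\le2\tau$.* The pair $(j(Q),z(Q))$ is admissible, which gives the first bound. Together with $d(Q)\le2\sigma$, this gives the second.

**(b)** *If $\mathrm{cl}(Q)=1$, then $d(Q)\le\tau$.* Write $j=j(Q)$ and $z=z(Q)$. We have $d(Q)\le\sigma$ and $2j\le(\rho-1)z+\rho$. If $z=0$, then $\sigma\ge\rho\ge2$, so $\tau=\sigma$. If $z\ge1$, then $(j,z-1)$ is admissible, so $d(Q)\le2\lambda$.

**(c)** *If $Q$ and $Q'$ are disjoint and $\mathrm{cl}(Q)=\mathrm{cl}(Q')=1$, then $d(Q)+d(Q')\le3\lambda$.* Together they contain at most $k$ blocking edges. Adding their inequalities (2) shows that $(j(Q)+j(Q'),\,z(Q)+z(Q'))$ is admissible.

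Now let $Q$ be a trimmed exchange that is not short. Suppose it has $\ell$ links of length at least 3 and $h$ tails of length at least 2. Cut all of them, and let $Q_1,\dots,Q_r$ be the resulting short exchanges. Then $d(Q)\le\sum_i d(Q_i)-3\lambda\ell-2\lambda h$. So $Q$ is $\sigma$-safe provided that

$$\sum_{i=1}^r d(Q_i)\le3\lambda\ell+\tau\,(h+\mathrm{cl}(Q)).\tag{5}$$

If $Q$ is a cycle, then $r=\ell$, and (5) follows from (a). If $Q$ is a path, then $r=\ell+1$, and the pieces have $2-h-\mathrm{cl}(Q)$ open endpoints in total.

- If they have none, use (a) to bound one piece by $2\tau$ and each of the other $\ell$ pieces by $3\lambda$.
- If they have one, apply (b) to the piece containing it and (a) to the other $\ell$ pieces.
- If they have two, then $h=0$, and $\ell\ge1$ because $Q$ is not short. Apply (c) to the first and last pieces, and (a) to the other $\ell-1$ pieces.

Thus (5) holds in every case, and Lemma 1 completes the proof. ∎

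**Hints.** It remains to keep the short exchanges safe. We cannot afford to guess them, because the number of links of length 2 is not bounded in terms of $k$. Instead, we record which endpoints of blocking edges such links may join.

A *hint* is a triple $H=(S,F,P)$. Here $S\subseteq E$ has at most $k$ edges, $F$ is a matching in $G-S$, and $P$ is a set of unordered pairs of vertices from $X=V(S)\cap V(F)$. Let $F_S$ be the set of edges of $F$ incident to $V(S)$.

An edge disjoint from $V(F_S)$ is a *bridge* for a pair $\{x,y\}\subseteq X$ if its ends can be named $p,q$ so that $(F(x),p)$ and $(q,F(y))$ are neutral edges for the matching $F_S\cup\{(p,q)\}$. This notion depends only on $S$ and $F_S$. A matching $M$ *obeys* $H$ if

- $M$ is a stable matching of $G-S$,
- $F\subseteq M$, and
- no edge of $M\setminus F$ is a bridge for a pair outside $P$.

**Lemma 8.** *Let $M^\star$ be $\rho$-popular, and suppose that $S=\mathrm{bp}(M^\star)$ has at most $k$ edges. Then $M^\star$ obeys a hint $H=(S,F,P)$ with the following properties.*

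- *We have $|F|\le2k^2+k$, and $F=F_S$ if $G$ is bipartite.*
- *Every matching $M$ that obeys $H$ has $\mathrm{bp}(M)=S$ and is $f_k(\rho)$-popular.*

*Proof.* Let $F_1$ be the set of edges of $M^\star$ incident to $V(S)$. We will have $F_1\subseteq F\subseteq M^\star$. Then $F_S=F_1$, so the set $X$ and the bridges are already determined. Along with the hint, we choose for each $\pi\in P$ a bridge $\beta(\pi)\in M^\star\setminus F$ for $\pi$.

**Choosing the hint.** If $G$ is bipartite, let $F=F_1$. Let $P$ consist of the pairs that have a bridge in $M^\star\setminus F$, and let $\beta(\pi)$ be any such bridge.

Otherwise, form an auxiliary bipartite graph. One side consists of the pairs from $X$ and the other is $M^\star\setminus F_1$. Each pair is adjacent to its bridges. Take a minimum vertex cover, consisting of a set $P$ of pairs and a set $F_2$ of edges, and let $F=F_1\cup F_2$. Then $|F|\le2k+\binom{2k}2=2k^2+k$.

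By Kőnig's theorem, a maximum matching of the auxiliary graph matches each element of the cover to an element outside the cover. This gives an *injective* choice of $\beta$.

In both cases $M^\star$ obeys $(S,F,P)$.

**The blocking edges.** Let $M$ obey the hint. Both $M$ and $M^\star$ are stable in $G-S$, so by (F1) they leave the same set $U$ unmatched. Hence they agree on $W=V(F)\cup U$, which contains $V(S)$. An edge with both ends in $W$ therefore has the same status for $M$ as for $M^\star$. In particular, $\mathrm{bp}(M)=S$.

**The short exchanges.** Let $Q$ be a short exchange for $M$. A link of length 2 has the form $x,F(x),p,q,F(y),y$ with $x,y\in X$. All vertices of $Q$ lie in $W$, except for the vertices $p,q$ of such links with $(p,q)\notin F$. In that case $(p,q)$ is a bridge for $\{x,y\}$, so $\{x,y\}\in P$. Different links give different pairs.

Replace each such edge $(p,q)$ by $\beta(\{x,y\})$, and replace the two adjacent neutral edges accordingly. We obtain an $M^\star$-alternating walk $Q^\star$ without negative edges. It has the same numbers of blocking edges, neutral edges and closed endpoints as $Q$. Only vertices of the inserted bridges can be visited more than once.

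If $\beta$ is injective, then $Q^\star$ is an exchange for $M^\star$. It satisfies (2) by Lemma 1, and hence so does $Q$.

If $G$ is bipartite, then $Q^\star$ is a directed walk in $D_{M^\star}$. Its arcs split into directed cycles and, if $Q$ is a path, one directed path with the same endpoints. These endpoints are visited only once, so the path retains the first and last edges of $Q^\star$. All parts are thus exchanges for $M^\star$. Adding their inequalities (2) shows that $Q$ is $\rho$-safe.

Lemma 7 now shows that $M$ is $f_k(\rho)$-popular. ∎

**The algorithm.** Let $\mathcal H$ be the set of hints $(S,F,P)$ with $c(S)\le k$ that have the first property in Lemma 8.

> **Algorithm 1.** Input: $I=(G,\prec,\omega,c,t,k)$.
>
> 1. For each $H\in\mathcal H$:
>    - Find a matching $M_H$ that obeys $H$, if there is one. If $G$ is bipartite, choose it with maximum utility.
>    - If $M_H$ is feasible and $\sigma$-popular, return it.
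> 2. Report that no feasible $\rho$-popular matching exists.

**Theorem 9.** *If $\sigma\ge f_k(\rho)$, then Algorithm 1 solves an instance $I$ of $(\rho,\sigma)$-PIC*

- *in $2^{O(k^2)}|E|^{2k}\,|I|^{O(1)}$ time if $G$ is bipartite, and*
- *in $|I|^{O(k^2)}$ time if $G$ is arbitrary and $t=0$.*

*Proof.* Every returned matching has been checked. Suppose that $M^\star$ is feasible and $\rho$-popular. Since costs are at least 1, it has at most $k$ blocking edges. The hint $H$ given by Lemma 8 lies in $\mathcal H$, and $M_H$ exists because $M^\star$ obeys $H$. The matching $M_H$ is $\sigma$-popular and has the same blocking edges as $M^\star$. It reaches the target, because either $t=0$ or $\omega(M_H)\ge\omega(M^\star)$. So the algorithm returns a matching.

To compute $M_H$, let $Z$ consist of the edges outside $F$ that are incident to $V(F)$ or are bridges for a pair outside $P$. A stable matching of $G-S$ that avoids $Z$ contains $F$, since a missing edge of $F$ would have two unmatched ends. So the matchings obeying $H$ are exactly the stable matchings of $G-S$ that avoid $Z$.

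In general graphs we apply (F3). In bipartite graphs we proceed as in [24]: we apply (F2) with weight 0 on $Z$ and weight $\omega(e)+\omega(E)+1$ on every other edge $e$. All stable matchings of $G-S$ have the same size. Hence an optimal one avoids $Z$ if possible and, subject to this, maximizes utility. The final test uses (F4).

In general graphs there are $|I|^{O(k^2)}$ hints. In bipartite graphs, $V(S)\cup V(F)$ is covered by at most $2k$ edges: those of $F=F_S$, and one edge of $S$ for each remaining vertex of $V(S)$. The sets $S$, $F$ and $P$ consist of pairs of endpoints of these edges. This gives at most $2^{O(k^2)}|E|^{2k}$ hints. ∎

The exponent must grow with $k$ unless FPT = W[1]. The reduction behind [24, Theorems 9 and 13] produces bipartite instances that have either a feasible popular matching or no feasible matching at all. It therefore shows that $(\rho,\sigma)$-PIC is W[1]-hard with parameter $k$ for all $\rho\le\sigma$.

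## 5 Short preference lists and lotteries

The problem $(1,1)$-PIC is NP-hard for $k=1$ and maximum degree 3 [24, Theorem 3]. With bounded degree, this hardness disappears under any fixed relaxation of popularity.

**Theorem 10.** *Let $\rho>1$ and $L=\lceil2\rho/(\rho-1)\rceil$. Suppose that $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and that $G$ is bipartite or $t=0$. Then $(\rho,\rho)$-PIC can be solved in $2^{k\Delta^{O(L)}}|E|^k\,|I|^{O(1)}$ time.*

*Proof.* Suppose a matching $M$ has a trimmed exchange that is not $\rho$-safe. Cut all its links and tails of length at least $L$. Each cut removes at least $L$ neutral edges and creates at most two closed endpoints. Since $(\rho-1)L\ge2\rho$, some piece is still not $\rho$-safe. All vertices of this piece lie within distance $2L$ of $V(\mathrm{bp}(M))$.

Let $M^\star$ be feasible and $\rho$-popular. Guess $S=\mathrm{bp}(M^\star)$, and let $Y$ be the set of vertices within distance $2L$ of $V(S)$. Guess the set $F$ of edges of $M^\star$ incident to $Y$; there are at most $2^{k\Delta^{O(L)}}$ choices. As in the proof of Theorem 9, compute a stable matching $M\supseteq F$ of $G-S$, with maximum utility if $G$ is bipartite. Return $M$ if it is feasible and $\rho$-popular.

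For the correct guess, (F1) shows that $M$ and $M^\star$ agree on $Y$. Hence $\mathrm{bp}(M)=S$, and $M$ is feasible. Every exchange for $M$ inside $Y$ is also an exchange for $M^\star$, so it is $\rho$-safe. By the first paragraph and Lemma 1, $M$ is $\rho$-popular. ∎

Two long preference lists are enough to bring back all our lower bounds. Indeed, 3-SAT remains NP-hard when each variable occurs at most four times [25]. For such formulas, all vertices in Section 3 except $a^\star$ and $b^\star$ have bounded degree.

For arbitrary degrees, exact popularity can be recovered in expectation. A *lottery* is a probability distribution over matchings $M$. Following [19], it is *popular* if $\mathbb E[\phi(N,M)-\phi(M,N)]\le0$ for every matching $N$.

**Theorem 11.** *Let $I$ be a bipartite instance that has a feasible popular matching. In $2^{O(k^2)}|E|^{2k}\,|I|^{O(1)}$ time one can find a popular lottery with expected utility at least $t$ such that all its matchings are $5/3$-popular and share one set of blocking edges, of cost at most $k$.*

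*Proof.* The stable matching polytope of $G-S$ has a linear description of polynomial size [21]. The matchings obeying a hint $H$ are the vertices of the face on which the coordinates in $Z$ vanish.

The quantity $\phi(N,M)-\phi(M,N)$ is affine in the incidence vector of either matching when the other is fixed. Hence popularity of a lottery is a system of linear inequalities in its expected incidence vector. These inequalities can be separated by a maximum-weight matching computation.

For each $H\in\mathcal H$, maximize utility over the points of the face that satisfy these inequalities. If there is such a point, write the optimum as a convex combination of vertices of the face. Both steps take polynomial time [11]. Return the resulting lottery if it has the required properties.

Let $M^\star$ be a feasible popular matching, and let $H$ be its hint from Lemma 8. The incidence vector of $M^\star$ is a feasible point of the linear program for $H$. All vertices of the face are $5/3$-popular and have the blocking edges $\mathrm{bp}(M^\star)$. So the test succeeds for this hint. ∎

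## 6 Conclusion

For strict preferences, positive costs and every fixed budget, we determined how much popularity must be given up to optimize utility efficiently in bipartite graphs. The same bounds govern the problem without utilities in general graphs. The boundary has a single cause: links with two neutral edges can be controlled by forcing and forbidding edges, while links with three can encode satisfiability. Table 1 collects the results.

| benchmark | output | condition | complexity | reference |
|---|---|---|---|---|
| $\rho$-popular | $\sigma$-popular | $\sigma\ge f_k(\rho)$ | polynomial | Thm. 9 |
| $\rho$-popular | $\sigma$-popular | $\rho\le\sigma<f_k(\rho)$ | NP-hard | Thms. 5, 6 |
| $\rho$-popular | $\rho$-popular | $\rho>1$, bounded degree | polynomial | Thm. 10 |
| popular | popular lottery over $5/3$-popular matchings | bipartite | polynomial | Thm. 11 |

*Table 1. Results for fixed $k\ge1$, $\rho$ and $\sigma$. The first three rows hold both for bipartite graphs and for general graphs with $t=0$.*

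We leave two questions open. What are the thresholds in many-to-one markets, where the partners of an agent with large capacity cannot be guessed? Can the exponent $O(k^2)$ for general graphs be reduced to $O(k)$?

## A Appendix: Proof of Lemma 2

Among pairs with $j=1$, the basic pair $(1,0)$ has the largest value, and it is always admissible.

For a pair $(j,z)$, put $p=j-1$ and $q=z+2$. The admissibility inequality becomes $1+2p/q\le\rho$, and the value becomes $1+2(p+1)/(q+1)$.

Let $(j,z)$ be admissible with $j\ge2$. If $q\le p$, then $(p+1)/(q+1)\le p/q$, so the value is at most $\rho$. If $q>p$, we exhibit a basic pair whose parameters $p',q'$ satisfy

$$p'\le p,\qquad \frac{p'}{q'}\le\frac pq,\qquad \frac{p'+1}{q'+1}\ge\frac{p+1}{q+1}.$$

Such a pair is admissible, and its value is at least that of $(j,z)$.

- If $p<q\le2p$, let $d=q-p$, $p'=\lfloor p/d\rfloor\ge1$ and $q'=p'+1$. This is the pair $(j',j'-2)$ with $j'=p'+1$. The second inequality is equivalent to $dp'\le p$, and the third to $d(p'+1)\ge p+1$. Both hold.
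- If $2p<q\le3p$, take $(p',q')=(1,3)$, which is the pair $(2,1)$. Here $\frac{p+1}{q+1}\le\frac{p+1}{2p+2}=\frac12$.
- If $3p<q\le4p$, take $(p',q')=(1,4)$, which is the pair $(2,2)$. Here $\frac{p+1}{q+1}\le\frac{p+1}{3p+2}\le\frac25$.
- If $q>4p$, take $(p',q')=(0,2)$, which is the pair $(1,0)$. Here $\frac{p+1}{q+1}\le\frac{p+1}{4p+2}\le\frac13$.

So the maximum in (3) does not change if we restrict it to basic pairs. The formulas for $f_k$ now follow from the table of basic pairs in Section 2.2. ∎
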